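# The Optimal Target Dimension for Sets Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *sets-$k$-means* problem of Jubran, Tukan, Maalouf and Feldman, each of $n$ clients is a set of $m$ points in $\mathbb R^d$. A client pays the smallest squared distance between one of its points and one of $k$ centers. Their coreset grows with $n$ and $d$, and their approximation scheme is exponential in $d$. We determine how far $d$ can be reduced by a random map that is chosen without seeing the input. To preserve the optimal cost within $1\pm\varepsilon$ with probability $1-\delta$, the necessary and sufficient dimension is
$$\Theta\left(\min\left\{d,\ \frac1{\varepsilon^2}\left(\log\binom{k+m}{k}+\log\frac1\delta\right)\right\}\right).$$
The lower bound holds even for non-linear maps. For $m=k$ it is linear in $k$, whereas logarithmic dependence suffices for points. The upper bound is attained by a Gaussian matrix, for every $n$. Its proof also gives a coreset for near-optimal solutions whose size depends on neither $n$ nor $d$. All the bounds are unconditional.

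## 1 Introduction

High-dimensional data is often multiplied by a random matrix before it is clustered. By the Johnson–Lindenstrauss (JL) lemma, $O(\varepsilon^{-2}\log n)$ rows preserve all the distances among $n$ points, and with them the $k$-means cost. Fewer rows are in fact enough. Cohen et al. (2015) proved that $O(k/\varepsilon^2)$ suffice. Makarychev et al. (2019) proved that $O(\varepsilon^{-2}\log(k/\varepsilon))$ suffice; see also Becchetti et al. (2019).

**Sets clustering.** Jubran et al. (2020) let each client offer $m$ alternative locations, such as the paragraphs of a document. The cost of a set $C$ of $k$ centers on the input $\mathcal P=(P_1,\dots,P_n)$ is
$$\operatorname{cost}(\mathcal P,C)=\sum_{i=1}^n\ \min_{p\in P_i,\,c\in C}\|p-c\|^2 .$$
For constant $d,k,m,\varepsilon$ they construct a coreset of $O(\log^2n)$ sets. Lotan et al. (2022) obtain the same size for sets of lines.

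**Example.** Let $k,m\ge2$, and take a set $Z$ of $k+m-2$ mutually distant points, far from the origin. For every $J\subseteq Z$ of size $m-1$, create a client $J\cup\{e_J\}$, where the vectors $e_J$ are orthonormal. Add the client $\{0\}$. Centers on $Z\setminus J$ serve everyone for free except $\{0\}$ and $J\cup\{e_J\}$. These two share the last center and pay $\|e_J\|^2/2$. Thus the optimum drops as soon as a map shortens *one* of $\binom{k+m-2}{k-1}$ vectors.

### 1.1 Applications

**Estimating the cost.** The coreset of Jubran et al. has a factor $d^2$ in its size, and their solver has $O(dk)$ in its exponent. When the goal is to estimate the optimal cost, $d$ may be replaced in both by our target dimension. No oblivious map gives an asymptotically smaller replacement.

**Streaming and distributed data.** The map can be fixed in advance and applied to each set separately. No bound on the number of sets is needed.

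### 1.2 Why is it Hard?

**No reference clustering.** Makarychev et al. handle a badly projected point by moving it to its center in a fixed optimal solution. For sets, a competing solution may select points that are arbitrarily far from all those centers. Their guarantee for all clusterings actually fails for sets, already when $k=m=2$; see Proposition 4.6.

**The known sensitivity bound depends on $n$.** Charikar and Waingarten (2022) prove dimension reduction for several problems by applying the JL lemma to a sensitivity sample. We also pass through a sample that is used only in the analysis. However, the total sensitivity bound of Jubran et al. has a factor $\log n$, which would leave a $\log\log n$ term in the dimension.

This raises the question: **is there a target dimension for sets-$k$-means that is independent of $n$, and what is the smallest one?**

### 1.3 Main Contributions

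Throughout, $H=\binom{k+m}{k}$. We prove the following.

**(i):** Every oblivious map that preserves the optimal cost needs $\Omega(\min\{d,\varepsilon^{-2}\log(H/\delta)\})$ dimensions; see Theorem 4.3.

**(ii):** A Gaussian matrix with $O(\varepsilon^{-2}\log(H/\delta))$ rows preserves the optimal cost; see Theorem 4.4. For $m=1$ this removes the $\log(1/\varepsilon)$ term from the bound of Makarychev et al., though only for the optimal cost and not for every partition.

**(iii):** A weighted subset of $H^{O(1)}\varepsilon^{-2}\log(1/\varepsilon)$ sets preserves all costs up to any chosen level, and $H$ sets may be necessary; see Theorem 4.5.

**(iv):** The clustering induced by near-optimal centers of a Gaussian image can be arbitrarily bad in the original space, unless the dimension is $\Omega(\log n)$; see Proposition 4.6.

### 1.4 Novelty

**Exact caps.** Given a level $B$, we cap the payment of each client. Costs below $B$ do not change, and costs above $B$ do not fall below it. The caps sum to $O(H^6B)$, however large $n$ is. The proof extends the set-pairs theorem of Bollobás (1965) to metric spaces in which every pair has its own scale.

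**Peeling from the center.** A union bound over a sample would lose a $\log(1/\varepsilon)$ term. To avoid it, we remove from each cluster the points *closest* to its projected center, and put them back in shrinking batches. The points that are still missing serve as origins from which the others are measured. The leading errors of the batches decay geometrically.

## 2 Definitions

An *input* is a finite, non-empty list $\mathcal P=(P_1,\dots,P_n)$ of non-empty subsets of $\mathbb R^d$, each with at most $m$ points. We allow smaller and repeated sets because a map may merge points. When convenient, we repeat points so that each $P_i$ is a list of exactly $m$ points. A *query* $C$ is a list of $k$ points.

Let $\operatorname{dist}(P,C)=\min_{p\in P,c\in C}\|p-c\|$ and $f_i(C)=\operatorname{dist}(P_i,C)^2$. Let $\operatorname{OPT}(\mathcal P)=\min_C\operatorname{cost}(\mathcal P,C)$.

**Definition 2.1 (Reduction).** Fix $d,k,m,t\ge1$. A random map $\varphi:\mathbb R^d\to\mathbb R^t$ is an *$(\varepsilon,\delta)$-reduction* if every input $\mathcal P$ satisfies
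$$\Pr\big[\,|\operatorname{OPT}(\varphi\mathcal P)-\operatorname{OPT}(\mathcal P)|\le\varepsilon\operatorname{OPT}(\mathcal P)\,\big]\ge1-\delta .$$
Here $\varphi$ is applied to every point, and the centers for $\varphi\mathcal P$ range over $\mathbb R^t$. The map need not be linear or continuous.

**Definition 2.2 (Caps).** For $\sigma\in[0,\infty)^n$, the *capped cost* is $\Phi(C)=\sum_i\min\{f_i(C),\sigma_i\}$. The caps $\sigma$ are *valid at level $B$* if $\Phi(C)\ge\min\{\operatorname{cost}(\mathcal P,C),B\}$ for every query $C$.

**Notation.** $G$ is a $t\times d$ matrix of independent $N(0,1/t)$ entries. The letter $\beta$ denotes a sufficiently large absolute constant, which may differ between statements. All hidden constants are absolute. Note that $2\le k+m\le H$.

## 3 Gaussian Maps and Sampling

We use the standard Chernoff bound $\Pr[\,|\|Gx\|^2-1|>\varepsilon]\le2e^{-\varepsilon^2t/8}$, for unit $x$ and $\varepsilon\in(0,1)$, and two other known results.

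**Theorem 3.1** (Liaw et al., 2017). *Let $T$ be a subset of the unit ball, and let $\operatorname{width}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for a standard Gaussian vector $g$. For every $z\ge0$, with probability at least $1-2e^{-z^2}$,*
$$\sup_{x\in T}\big|\|Gx\|-\|x\|\big|\le\beta\,(\operatorname{width}(T)+z)/\sqrt t .$$

For a class $\mathcal F$ of functions and arguments $i_1,\dots,i_N$, put $\mathcal R(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\sum_j\tau_jh(i_j)$, where the $\tau_j$ are independent uniform signs.

**Theorem 3.2** (see Mohri et al., 2018).

*(a) Suppose that the functions take values in $[0,1]$, and that $\mathcal R(\mathcal F)\le R$ for every choice of $N$ arguments. With probability at least $1-\delta$, an i.i.d. sample of size $N$ estimates the means of all $h\in\mathcal F$ within $2R/N+\sqrt{\ln(2/\delta)/(2N)}$.*

*(b) Composing a class with a $1$-Lipschitz function does not increase $\mathcal R$.*

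*(c) The class of pointwise minima of one function from each of $\mathcal F_1,\dots,\mathcal F_l$ has $\mathcal R\le\sum_j\mathcal R(\mathcal F_j)$.*

## 4 Dimension Reduction for Sets Clustering

This section describes the constructions and states the results. Complete proofs are in the appendix.

### 4.1 Constructions

**Overview of the lower bound.** A reduction promises to preserve only one number per input. The example of Section 1 turns this promise into a statement about many distances. Put $r=k$ if $m=1$, put $r=m$ if $k=1$, and put $r=\binom{k+m-2}{k-1}$ otherwise.

**Lemma 4.1.** *Let $\varphi$ be an $(\varepsilon,\delta)$-reduction with $\varepsilon\le1/2$.*

*(i) Let $y,x_1,\dots,x_{r'}$, where $r'\le r$, have pairwise distances at least $\ell>0$. With probability at least $1-\delta$, every $i$ satisfies $\|\varphi(y)-\varphi(x_i)\|^2\ge(1-\varepsilon)\ell^2$.*

*(ii) For all $x,y$, with probability at least $1-3\delta$ we have $\|\varphi(x)-\varphi(y)\|^2\in(1\pm\varepsilon)\|x-y\|^2$.*

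We then show that a rounded image of a single point stores about $\varepsilon^{-2}$ symbols from an alphabet of size about $r/\delta$. This forces $t$ to be large.

**Overview of the upper bound.** We take valid caps of minimum sum. Every positive cap is then needed by some query, which is far from that client and close to most of the others. If the sum were large, we could find $H+1$ clients, each far from its own query and close to the other $H$ queries. A determinant argument rules this out.

**Lemma 4.2.** *For every input and every $B>0$, there are caps that are valid at level $B$ and satisfy $\sum_i\sigma_i\le14H^6B$.*

Sampling clients in proportion to their caps removes the dependence on $n$. Section 5 then handles the projection of the sample, one cluster at a time.

### 4.2 Main Theorems

**Theorem 4.3 (Lower bound).** *Let $d,k,m\ge1$, $\varepsilon\in(0,1/24]$ and $\delta\in(0,1/100]$. Every $(\varepsilon,\delta)$-reduction has*
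$$t=\Omega\big(\min\{d,\ \varepsilon^{-2}\log(H/\delta)\}\big).$$

**Theorem 4.4 (Upper bound).** *Let $d,k,m\ge1$ and $\varepsilon,\delta\in(0,1/2)$. If $t\ge\beta\varepsilon^{-2}\log(H/\delta)$, then $G$ is an $(\varepsilon,\delta)$-reduction.*

The identity map is a reduction with $t=d$, so the bounds match in all five parameters. The inputs used in Theorem 4.3 have at most $H$ sets. Larger inputs are therefore no harder to project, up to a constant factor in $t$.

**Theorem 4.5 (Coreset up to a level).** *For every input, $B>0$ and $\varepsilon\in(0,1/2)$, there is a weighted subset $\mathcal S$ of $H^{O(1)}\varepsilon^{-2}\log(1/\varepsilon)$ input sets such that every query $C$ satisfies*
$$\big|\min\{\operatorname{cost}(\mathcal S,C),B\}-\min\{\operatorname{cost}(\mathcal P,C),B\}\big|\le\varepsilon B .$$
*For some input on the line and some $B$, every such subset has at least $H$ sets.*

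Take $B=2\operatorname{OPT}(\mathcal P)>0$ and $\varepsilon$ small. Then every $(1+\varepsilon)$-approximation for $\mathcal S$ is a $(1+O(\varepsilon))$-approximation for $\mathcal P$. This is weaker than the all-queries guarantee of Jubran et al., but it is the property that their approximation scheme uses. Theorem 4.5 is an existence statement: we do not give a fast algorithm for the caps. Applying Theorem 4.4 does not require computing them.

### 4.3 Recovering a Solution

A query for $G\mathcal P$ *induces* a clustering: each set selects the point whose image is closest to the query, and that point joins the corresponding center. For $m=1$, one returns to $\mathbb R^d$ by taking the means of these clusters. For sets this rule fails.

**Proposition 4.6.** *Let $k=m=2$, $t\ge1$ and $0<\eta<1<\Lambda$. There is an input of at most $(\beta\Lambda/\eta)^{t/2}$ sets for which the following holds with probability at least $0.9$. Some $(1+\eta)$-approximate query for $G\mathcal P$ induces a clustering that costs at least $\Lambda\operatorname{OPT}(\mathcal P)$ in the original space, for every choice of its centers.*

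The proof of Theorem 4.4 does recover good centers, but only after it samples and reweights the clusters and discards some of their points.

## 5 Robust Mean

Let $U$ be a list of $M$ points in $\mathbb R^d$ with weights $w_u>0$, and let $\kappa>0$ be the price of discarding a point. For $X\subseteq U$, define
$$V(X)=\min_c\sum_{u\in X}w_u\|u-c\|^2,$$
$$\Psi(X)=\min_c\sum_{u\in X}\min\{w_u\|u-c\|^2,\kappa\}=\min_{Y\subseteq X}\big(V(Y)+\kappa|X\setminus Y|\big).$$
Define $V_G$ and $\Psi_G$ in the same way for the points $Gu$.

**Lemma 5.1.** *Let $\varepsilon,\delta\in(0,1/2)$, $K\ge2$, $M\ge16K/\varepsilon$ and $t\ge\beta(\varepsilon^{-2}\log(K/\delta)+\log M)$. With probability at least $1-\delta$, every $X\subseteq U$ satisfies*
$$\Psi(X)\le(1+\varepsilon)\Psi_G(X)+\varepsilon\kappa M/K .$$

Here $\log M$ is not multiplied by $\varepsilon^{-2}$, which is what makes Theorem 4.4 tight.

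## 6 Conclusions and Open Problems

For oblivious dimension reduction, $\binom{k+m}{k}$ plays the role for sets that $k$ plays for points. Three questions remain. Can caps of total size $H^{O(1)}B$ be computed in near-linear time? What is the right power of $H$ in Theorem 4.5? Does the clustering induced by an *exactly* optimal projected query remain near-optimal in the original space, at the dimension of Theorem 4.4?

## A Set Pairs at Many Scales

When all the radii are zero, the next lemma is the uniform case of the theorem of Bollobás (1965). Rank proofs of that theorem are classical; see Frankl (1982), and Blokhuis (1990) for the use of resultants. The additional step here is the induction over scales.

**Lemma A.1.** *Put $\alpha=(H+1)(k+m)$. In a metric space, let $P_1,\dots,P_h$ be lists of $m$ points, let $C_1,\dots,C_h$ be lists of $k$ points, and let $\rho_1,\dots,\rho_h\ge0$. Suppose that*
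$$\operatorname{dist}(P_i,C_i)>\alpha\rho_i\ \text{ for all } i,\qquad \operatorname{dist}(P_j,C_i)\le\rho_j\ \text{ for all } j\ne i .$$
*Then $h\le H$.*

*Proof.* Otherwise keep $h=H+1$ of the pairs, ordered so that $\rho_1\le\dots\le\rho_h$. Let $Z$ be the set of all their points, so $|Z|\le\alpha$. Introduce a variable $X_z$ for each $z\in Z$, and define the $h\times h$ matrix
$$R_{ji}=\prod_{p\in P_j}\prod_{c\in C_i}(X_p-X_c).$$
Row $j$ consists of evaluations of one symmetric polynomial in $k$ arguments, of degree at most $m$ in each. Such polynomials are spanned by the $H$ monomial symmetric polynomials with exponents $m\ge a_1\ge\dots\ge a_k\ge0$. Hence $R$ has rank at most $H$ over the field of rational functions, and $\det R=0$.

Write $z\sim_jz'$ if $z$ and $z'$ are joined by a path in $Z$ whose steps have length at most $\rho_j$. These equivalence relations become coarser as $j$ grows. Points that are $\sim_j$-equivalent are within distance $\alpha\rho_j$. So if we identify $\sim_j$-equivalent variables, then $R_{jj}$ remains non-zero, while $R_{ji}$ becomes zero for every $i\neq j$.

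Let $D_j$ be the minor of $R$ on rows and columns $j,\dots,h$. We show by downward induction that $D_j$ remains non-zero under the identification $\sim_j$. This holds for $D_h=R_{hh}$. For $j<h$, the identification turns $D_j$ into the product of the images of $R_{jj}$ and $D_{j+1}$. The second factor is non-zero, since by induction it stays non-zero even after the further identification $\sim_{j+1}$.

Thus $\det R=D_1\ne0$, a contradiction. ∎

## B Lower Bounds with Full Proofs

### B.1 Proof of Lemma 4.1

**(i).** By adding distant points, assume that $r'=r$. We construct an input whose distinct points are at distance at least $\ell$, with two properties:

1. No $k$ points hit all the input sets.
2. For every $i$, some $k-1$ points together with $y$ and $x_i$ hit all the input sets.

If $m=1$, take the singletons $\{y\},\{x_1\},\dots,\{x_k\}$. If $k=1$, take $\{y\}$ and $\{x_1,\dots,x_m\}$. Both properties are immediate in these cases.

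Otherwise, let $Z$ consist of $k+m-2$ new distant points, and index the points $x_i$ by the $(m-1)$-subsets $J$ of $Z$. Take $\{y\}$ and all the sets $J\cup\{x_J\}$. Property 2 holds with the points of $Z\setminus J$. For Property 1, a hitting set of size at most $k$ must contain $y$. If it contains $j$ of the points $x_J$, then it misses at least $m-1+j$ points of $Z$. These contain at least $\binom{m-1+j}{m-1}\ge j+1$ subsets $J$, so some input set is not hit.

By Property 1, in every solution some center serves two distinct points. Hence $\operatorname{OPT}(\mathcal P)\ge\ell^2/2$. By Property 2, we may place $k-1$ centers on images of input points and one at the midpoint of $\varphi(y)$ and $\varphi(x_i)$. This gives $\operatorname{OPT}(\varphi\mathcal P)\le\|\varphi(y)-\varphi(x_i)\|^2/2$ for every $i$. Definition 2.1 now proves (i).

**(ii).** Assume that $x\ne y$. The optimum of $k+1$ singletons is half of their smallest squared distance. Choose a set $Z$ of $k$ points at distance at least $2\|x-y\|$ from each other and from $x$ and $y$. Let $Z'$ be $Z$ without one of its points. With probability at least $1-3\delta$, the reduction succeeds on the singletons of each of
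$$Z\cup\{x\},\qquad Z\cup\{y\},\qquad Z'\cup\{x,y\}.$$
By the first two inputs, every pair in the third, other than $(x,y)$, has squared image distance at least $4(1-\varepsilon)\|x-y\|^2>(1+\varepsilon)\|x-y\|^2$. By the third input, the smallest squared image distance lies in $(1\pm\varepsilon)\|x-y\|^2$. It must therefore belong to $(x,y)$. ∎

### B.2 Proof of Theorem 4.3

Given Lemma 4.1, the argument combines indexing over a large alphabet (Jayram and Woodruff, 2011), the vectors of Larsen and Nelson (2017), and randomized rounding as in Alon and Klartag (2017).

**Parameters.** We have $H\le(r+1)^2$. Indeed, $H=r+1$ if $\min\{k,m\}=1$, and otherwise
$$\frac Hr=\frac{(k+m)(k+m-1)}{km}\le k+m-1\le r+1.$$
Let $b=\lfloor1/(100\delta)\rfloor\ge1$. Then $H/\delta\le100(rb+1)^3$, so $\ln(rb+1)=\Omega(\log(H/\delta))$.

We will prove that $t=\Omega(s\ln q)$ for all integers $s,q$ with
$$1\le s\le(24\varepsilon)^{-2},\qquad2\le q\le rb+1,\qquad\beta s\ln q\le d .\tag{1}$$
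This implies the theorem. If $d<\beta\ln2$, there is nothing to prove. Otherwise start from $(s,q)=(1,2)$, and increase $s$ or $q$ by one for as long as (1) allows. Each such step at most doubles $s\ln q$. So we stop with $s\ln q=\Omega(\min\{d,\varepsilon^{-2}\log(H/\delta)\})$.

**The points.** Let $e_{j,a}$, for $j\in[s]$ and $a\in[q]$, be the standard basis of $\mathbb R^{sq}$. Draw a uniform word $w\in[q]^s$, and put $y=s^{-1/2}\sum_je_{j,w_j}$. Then $\|y\|=1$. The squared distance $\|y-e_{j,a}\|^2$ is $2-2/\sqrt s$ if $a=w_j$, and $2$ otherwise.

Let $G_0:\mathbb R^{sq}\to\mathbb R^d$ have independent $N(0,1/d)$ entries, with $w$, $G_0$ and $\varphi$ independent. Put
$$\psi=\varphi\circ G_0,\qquad y'=\psi(y)-\psi(0),\qquad v_{j,a}=\psi(e_{j,a})-\psi(0),\qquad\theta=\frac1{8\sqrt s}.$$
Note that $\varepsilon\le\theta/3$.

Fix $j$. By (1), with probability at least $0.99$ the map $G_0$ preserves all squared distances among $0,y,e_{j,1},\dots,e_{j,q}$ within $1\pm\theta/3$. Condition on $w$ and on such a $G_0$. Apply Lemma 4.1(ii) to the three pairs among the images of $0$, $y$ and $e_{j,w_j}$. Apply Lemma 4.1(i) to $G_0y$ and the points $G_0e_{j,a}$ with $a\ne w_j$, split into at most $b$ groups of size at most $r$. Except with total probability $0.01+9\delta+b\delta\le0.11$, we obtain
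$$\|y'\|^2,\ \|v_{j,w_j}\|^2\in[1-\theta,1+\theta],\qquad\|y'-v_{j,w_j}\|^2\le(1+\theta)(2-2/\sqrt s),$$
$$\|y'-v_{j,a}\|^2\ge2(1-\theta)\quad\text{for all }a\ne w_j .$$
Call $a$ *eligible* if $\|v_{j,a}\|^2\le1+\theta$. On the above event $w_j$ is eligible, and expanding the squares gives
$$\langle y',v_{j,w_j}\rangle\ge\frac3{4\sqrt s},\qquad\langle y',v_{j,a}\rangle\le\frac1{4\sqrt s}\quad\text{for eligible }a\ne w_j .\tag{2}$$

**Encoding.** Let $\gamma=1/(10\sqrt{s\ln q})$. If $\|y'\|^2>2$, put $\tilde y=0$. Otherwise obtain $\tilde y$ by rounding each coordinate of $y'$ to an adjacent multiple of $\gamma$, independently and without bias.

The vector $\tilde y/\gamma$ is integral and has norm at most $\sqrt2/\gamma+\sqrt t$. The unit cubes around such vectors lie in a ball of radius $\sqrt2/\gamma+\frac32\sqrt t$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/t)^{t/2}$. So, writing $x=t/(s\ln q)$, the vector $\tilde y$ takes at most $(7+60/\sqrt x)^t$ values.

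**Decoding.** Given $\psi$ and $\tilde y$, guess $w_j$ to be an eligible $a$ that maximizes $\langle\tilde y,v_{j,a}\rangle$. When $\|y'\|^2\le2$ and $\|v\|^2\le2$, Hoeffding's inequality gives
$$\Pr\Big[\langle\tilde y-y',v\rangle\ge\frac1{4\sqrt s}\Big]\le\exp\Big(-\frac1{16s\gamma^2}\Big)\le q^{-6}.$$
Apply this to $-v_{j,w_j}$ and to the other eligible vectors. By (2), the guess is wrong with probability at most $0.11+q^{-5}<0.15$.

The symbols $w_j$ are independent of each other and of $\psi$. The binary entropy of $0.15$ is less than $0.43$ nats. So Fano's inequality yields
$$t\ln(7+60/\sqrt x)\ \ge\ I(w;\tilde y\mid\psi)\ \ge\ s(0.85\ln q-0.43)\ \ge\ \tfrac15\,s\ln q .$$
That is, $x\ln(7+60/\sqrt x)\ge1/5$. The left side tends to zero with $x$, and therefore $x=\Omega(1)$. ∎

### B.3 Proof of Proposition 4.6

Let $e_0,\dots,e_N$ be orthonormal, and put $z_i=4e_0+2\sqrt\Lambda\,e_i$. The input consists of $\{-e_0\},\{e_0\},\{4e_0\}$ and the pairs $\{0,z_i\}$ for $i\in[N]$. The singletons force a cost of $2$, which the centers $0$ and $4e_0$ attain. So $\operatorname{OPT}(\mathcal P)=2$, and in the same way $\operatorname{OPT}(G\mathcal P)=2\|Ge_0\|^2$.

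For some absolute $c_0\in(0,1)$, we have $\|Ge_0\|^2\ge c_0$ with probability at least $0.95$. Put $x=c_0\eta/(4\Lambda)$. Bounding each coordinate separately shows that $\Pr[\|Ge_i\|^2\le x]\ge(\sqrt x/3)^t$. Take $N=\lceil3(3/\sqrt x)^t\rceil$. With probability at least $0.9$, some $i$ then satisfies $\|Gz_i-4Ge_0\|^2\le\eta\|Ge_0\|^2$.

The query $(0,Gz_i)$ costs at most $(1+\eta/2)\operatorname{OPT}(G\mathcal P)$. Move its first center slightly, so that the $i$th pair strictly prefers $z_i$ and the second center. The query remains $(1+\eta)$-approximate. Its second cluster contains $4e_0$ and $z_i$, so in the original space it costs at least $\|z_i-4e_0\|^2/2=2\Lambda$. ∎

## C Upper Bounds with Full Proofs

### C.1 Proof of Lemma 4.2

The valid vectors in $[0,B]^n$ form a compact set, which contains $(B,\dots,B)$. Let $\sigma$ be one of minimum sum $S$.

Suppose that $\sigma_i>0$. Halving $\sigma_i$ destroys validity. So the modified capped cost $\Phi'$ and some query $C_i$ satisfy
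$$\Phi'(C_i)<\min\{\operatorname{cost}(\mathcal P,C_i),B\}\le\Phi(C_i).$$
Since the two capped costs differ, $f_i(C_i)>\sigma_i/2$. Moreover, $\Phi(C_i)\le\Phi'(C_i)+B/2<2B$.

Put $\rho_i=\sqrt{\sigma_i/2}\,/\alpha$, with $\alpha$ as in Lemma A.1. Then $\operatorname{dist}(P_i,C_i)>\alpha\rho_i$. Say that $j$ *conflicts* with $i$ if $\operatorname{dist}(P_j,C_i)>\rho_j$. Such a $j$ contributes at least $\sigma_j/(2\alpha^2)$ to $\Phi(C_i)$. Hence the caps of the indices that conflict with $i$ sum to less than $4\alpha^2B$.

Draw $H+1$ indices independently, with probabilities $\sigma_i/S$. The probability that some draw conflicts with another is less than $4H(H+1)\alpha^2B/S$. By Lemma A.1, this probability equals one. Therefore
$$S<4H(H+1)^3(k+m)^2B\le14H^6B.\qquad∎$$

### C.2 Sampling by Caps

Let $\sigma$ be any caps with sum $S>0$. Draw $i_1,\dots,i_N$ independently with probabilities $\sigma_i/S$. Put $\kappa=S/N$, give the $j$th sampled set the weight $w_j=\kappa/\sigma_{i_j}$, and define
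$$\hat\Phi(C)=\sum_{j=1}^N\min\{w_jf_{i_j}(C),\kappa\}.$$

**Lemma C.1.** *Let $N\ge2$. In every dimension, with probability at least $1-\delta$, every query satisfies*
$$|\hat\Phi(C)-\Phi(C)|\le\beta Skm\sqrt{\log(N/\delta)/N}.$$

*Proof.* The mean and the sample mean of $i\mapsto\min\{1,f_i(C)/\sigma_i\}$ are $\Phi(C)/S$ and $\hat\Phi(C)/S$. This function is a minimum of $km$ functions, one for each center and each position in a set. By Theorem 3.2(a) and (c), it suffices to prove that $\mathcal R=O(\sqrt{N\log N})$ for the class
$$h_c(j)=\min\{1,\|p_j-c\|^2/s_j\},\qquad c\in\mathbb R^d,$$
where $p_1,\dots,p_N$ and $s_1,\dots,s_N>0$ are arbitrary.

Given $c$, let $a$ be a closest point to $c$ among the $p_j$, and let
$$I=\{j:\ \|p_j-a\|^2\le4s_j\ \text{ and }\ \|c-a\|^2\le s_j\}.$$
Since $\|p_j-c\|\ge\max\{\|c-a\|,\|p_j-a\|/2\}$, we have $h_c(j)=1$ for $j\notin I$. There are at most $N(N+1)$ possible pairs $(a,I)$.

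Fix one such pair. If $I$ is empty, its subclass has $\mathcal R=0$. Otherwise write $y=c-a$, so that $\|y\|^2\le\rho^2:=\min_{j\in I}s_j$. By Theorem 3.2(b), and because terms that do not depend on $c$ have mean zero, the subclass has
$$\mathcal R\le\mathbb E\sup_{\|y\|\le\rho}\sum_{j\in I}\tau_j\frac{\|y\|^2-2\langle p_j-a,y\rangle}{s_j}\le\rho^2\Big(\sum_{j\in I}\frac1{s_j^2}\Big)^{1/2}+2\rho\Big(\sum_{j\in I}\frac4{s_j}\Big)^{1/2}\le5\sqrt N .$$
Changing one sign changes the supremum over a subclass by at most $2$. By the bounded differences inequality, the expected maximum over all subclasses is at most $5\sqrt N+\sqrt{2N\ln(N(N+1))}$. ∎

### C.3 Proof of Theorem 4.5

Use the caps of Lemma 4.2. A distant query shows that $S\ge B>0$. By Lemma C.1, some sample $\mathcal S$ of the stated size satisfies $|\hat\Phi-\Phi|\le\varepsilon B$ on all queries.

If $\operatorname{cost}(\mathcal P,C)\le B$, validity gives $\Phi(C)=\operatorname{cost}(\mathcal P,C)$. So no cap is exceeded, and $\operatorname{cost}(\mathcal S,C)=\hat\Phi(C)$. Otherwise,
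$$\operatorname{cost}(\mathcal S,C)\ge\hat\Phi(C)\ge\Phi(C)-\varepsilon B\ge(1-\varepsilon)B.$$
The required inequality holds in both cases.

For the lower bound, use the extremal family for Bollobás's theorem: all $m$-subsets of $k+m$ distinct points. Every query misses at least $m$ of these points, so $B:=\operatorname{OPT}(\mathcal P)>0$. If $\mathcal S$ omits a set, then centers on its complement have cost zero on $\mathcal S$, and the error is $B$. ∎

### C.4 Proof of Theorem 4.4

We prove the claim with error $5\varepsilon$ and failure probability $4\delta$; rescaling gives the theorem. If $\operatorname{OPT}(\mathcal P)=0$, the image also has optimum zero. So scale the input to have $\operatorname{OPT}(\mathcal P)=1$.

**The optimum does not grow.** Project an optimal solution and keep its assignment. Its cost becomes a convex combination of variables distributed as $\chi_t^2/t$. By Jensen's inequality, its moment generating function is at most that of $\chi^2_t/t$. Hence it exceeds $1+\varepsilon$ with probability at most $e^{-\varepsilon^2t/8}\le\delta$.

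**The optimum does not shrink.** Take the caps of Lemma 4.2 at level $2$, so that $2\le S\le28H^6$. Sample as in Section C.2, independently of $G$. Let $\Phi_G$ and $\hat\Phi_G$ be the capped costs of the projected input and the projected sample, with the same caps and weights. These caps need not be valid for $G\mathcal P$, and Lemma C.1 does not require it.

Choose $N=(H/(\varepsilon\delta))^{O(1)}$ so that $N\ge16Sk/\varepsilon$ and the error in Lemma C.1 is at most $\varepsilon$. Apply that lemma to $\mathcal P$ and, conditionally on $G$, to $G\mathcal P$. With probability at least $1-2\delta$,
$$|\hat\Phi-\Phi|\le\varepsilon\quad\text{and}\quad|\hat\Phi_G-\Phi_G|\le\varepsilon\quad\text{on all queries.}\tag{3}$$

Let $U$ list the $M=Nm$ points of the sampled sets, each with the weight of its set. Put $K=Smk$, so that $\kappa M/K=1/k$. The hypotheses of Lemma 5.1 hold. So conditionally on the sample, with probability at least $1-\delta$,
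$$\Psi(X)\le(1+\varepsilon)\Psi_G(X)+\varepsilon/k\quad\text{for every }X\subseteq U.\tag{4}$$

Assume (3) and (4), and let $C'$ be any query in $\mathbb R^t$. It selects one point from each sampled set and partitions the selected points into $X_1,\dots,X_k\subseteq U$. These clusters satisfy
$$\sum_j\Psi_G(X_j)\le\hat\Phi_G(C')\le\operatorname{cost}(G\mathcal P,C')+\varepsilon.$$
Let $C$ consist of centers in $\mathbb R^d$ that attain $\Psi(X_1),\dots,\Psi(X_k)$. By validity, (3) and (4),
$$1\le\min\{\operatorname{cost}(\mathcal P,C),2\}\le\hat\Phi(C)+\varepsilon\le\sum_j\Psi(X_j)+\varepsilon\le(1+\varepsilon)\operatorname{cost}(G\mathcal P,C')+4\varepsilon .$$
Hence $\operatorname{OPT}(G\mathcal P)\ge1-5\varepsilon$. ∎

## D Robust Mean

### D.1 Proof of Lemma 5.1

We control the norms of averages of unit directions, in the spirit of the convex hull distortion of Narayanan and Nelson (2019). Put
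$$\nu_0=\kappa M/K,\qquad L=\lceil\log_4(4/\varepsilon)\rceil,\qquad n_l=\lceil4^{-l}M/K\rceil\quad(0\le l\le L).$$
Since $M\ge16K/\varepsilon$, we have $4^{-l}M/K\ge1$ for $l\le L$. Therefore
$$\kappa n_l\le2\cdot4^{-l}\nu_0,\qquad\text{and in particular}\qquad\kappa n_L\le\varepsilon\nu_0/2.\tag{5}$$

**Step 1: most points are good origins.** Let $\Delta=\{\lambda\in[0,K/M]^U:\sum_u\lambda_u\le1\}$. Suppose that random variables $Z_u$ satisfy $\mathbb Ee^{Z_u}\le2$. By convexity,
$$\mathbb E\sup_{\lambda\in\Delta}\exp\Big(\sum_u\lambda_uZ_u\Big)\le1+\frac KM\sum_u\mathbb Ee^{Z_u}\le3K.\tag{6}$$

Fix $a\in U$. Let $\theta_u=(u-a)/\|u-a\|$, or a fixed unit vector if the two points coincide. Define the following subset of the unit ball:
$$T_a=\Big\{\sum_ub_u\sqrt{\lambda_u}\,\theta_u:\ \|b\|_2\le1,\ \lambda\in\Delta\Big\}.$$
Let $\xi_a$ be the larger of
$$\sup_{x\in T_a}\big|\|Gx\|-\|x\|\big|\qquad\text{and}\qquad\sup_{\lambda\in\Delta}\Big(\sum_u\lambda_u(1-\|G\theta_u\|)^2\Big)^{1/2}.$$

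Applying (6) to $Z_u=\langle g,\theta_u\rangle^2/4$ and using Jensen's inequality gives $\operatorname{width}(T_a)\le2\sqrt{\ln(3K)}$. So Theorem 3.1 bounds the tail of the first supremum. For the second, Theorem 3.1 for a single vector shows that (6) applies to $Z_u=t(1-\|G\theta_u\|)^2/\beta'$, for an absolute constant $\beta'$. Markov's inequality then bounds its tail. Altogether, for every $p\in(0,1)$, we have $\xi_a=O(\sqrt{\ln(K/p)/t})$ with probability at least $1-p$.

Let $\eta>0$ be a small absolute constant, and put $\zeta_l=\eta\varepsilon\sqrt{l+1}$. Call $a$ *$l$-bad* if $\xi_a>\zeta_l$. If the constant in the hypothesis on $t$ is large enough, this has probability at most $\delta8^{-l}/(4K)$. By Markov's inequality, there are $n_l$ or more $l$-bad points with probability at most $\delta2^{-l}/4$. Take a union bound over the levels, and another over the pairs of points. With probability at least $1-\delta$:

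- for every $l\le L$, fewer than $n_l$ points are $l$-bad;
- $\|u-a\|^2\le2\|Gu-Ga\|^2$ for all $u,a\in U$.

Fix such a $G$. The rest of the proof is deterministic.

**Step 2: reduction to stable clusters.** Given $X_0\subseteq U$, let $X\subseteq X_0$ minimize $V_G(X)+\kappa|X_0\setminus X|$. Since $\Psi(X_0)\le\Psi(X)+\kappa|X_0\setminus X|$, it suffices to prove that
$$\Psi(X)\le V_G(X)+\varepsilon\nu,\qquad\text{where }\nu=V_G(X)+\nu_0 .$$
We may assume that $X\neq\emptyset$. By minimality,
$$V_G(X)-V_G(Y)\le\kappa|X\setminus Y|\quad\text{for every }Y\subseteq X.\tag{7}$$
Let $c'$ be the weighted mean of $GX$. Since $V_G(X)\ge V_G(X\setminus\{u\})+w_u\|Gu-c'\|^2$, inequality (7) gives
$$w_u\|Gu-c'\|^2\le\kappa\quad\text{for every }u\in X.\tag{8}$$

Order $X$ by increasing $\|Gu-c'\|$. Let $Y_l$ be $X$ without its first $n_l$ points, or the empty set if $|X|\le n_l$. Put $Y_{-1}=\emptyset$. Then $Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_L$.

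**Step 3: one batch.** Fix $l\in\{0,\dots,L\}$. Write $Y=Y_{l-1}$ and $W=Y_l\setminus Y$, and suppose that $W\ne\emptyset$. Then $|X\setminus Y_l|=n_l$, so some $a\in X\setminus Y_l$ is not $l$-bad. Let $\theta_u$ be the directions from this $a$.

Every $u\in Y_l$ comes after $a$ in the order, and hence
$$\|u-a\|^2\le2\|Gu-Ga\|^2\le8\|Gu-c'\|^2.$$
Put $\lambda_u=w_u\|u-a\|^2/(8\nu)$ for $u\in Y_l$, and $\lambda_u=0$ otherwise. By (8), $\lambda_u\le\kappa/\nu\le K/M$. Also $\sum_u\lambda_u\le V_G(X)/\nu\le1$. Thus $\lambda\in\Delta$. Moreover,
$$\sum_{u\in W}\lambda_u\le8\cdot4^{-l}.\tag{9}$$
This is clear for $l=0$. For $l\ge1$ it follows from $|W|\le n_{l-1}$ and (5).

Let $w(W),w(Y)$ be the total weights of $W$ and $Y$, and let $c_W,c_Y$ be their weighted means in $\mathbb R^d$. Put $h=w(W)w(Y)/(w(W)+w(Y))$, and define
$$x=\sqrt{\frac{w(W)}{8\nu}}\,(c_W-a),\qquad y=\sqrt{\frac h{8\nu}}\,(c_W-c_Y),$$
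with $y=0$ if $Y=\emptyset$. The decomposition of variance gives
$$V(Y_l)-V(Y)=V(W)+8\nu\|y\|^2=8\nu\Big(\sum_{u\in W}\lambda_u\|\theta_u\|^2-\|x\|^2+\|y\|^2\Big).\tag{10}$$
By linearity, (10) also holds with $V_G,G\theta_u,Gx,Gy$ in place of $V,\theta_u,x,y$.

Both $x$ and $y$ belong to $T_a$. For $x$, take $b_u=\sqrt{w_u/w(W)}$ on $W$. For $y$, when $Y\neq\emptyset$, take $b_u=\sqrt{hw_u}/w(W)$ on $W$ and $b_u=-\sqrt{hw_u}/w(Y)$ on $Y$. In both cases $b$ vanishes elsewhere and $\|b\|_2=1$.

By (9) and the Cauchy–Schwarz inequality, $\|x\|\le\sqrt8\cdot2^{-l}$. If $Y\ne\emptyset$, then $l\ge1$, and (10), (7) and (5) give
$$8\nu\|Gy\|^2\le V_G(Y_l)-V_G(Y)\le V_G(X)-V_G(Y)\le\kappa n_{l-1}\le8\cdot4^{-l}\nu .$$
So $\|Gy\|\le2^{-l}$ in every case. Since $\xi_a\le\zeta_l$, the three terms of (10) satisfy
$$\sum_{u\in W}\lambda_u(1-\|G\theta_u\|^2)\le2\sum_{u\in W}\lambda_u\big|1-\|G\theta_u\|\big|\le2\sqrt8\cdot2^{-l}\zeta_l,$$
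$$\|Gx\|^2-\|x\|^2\le2\sqrt8\cdot2^{-l}\zeta_l+\zeta_l^2,\qquad\|y\|^2-\|Gy\|^2\le2\cdot2^{-l}\zeta_l+\zeta_l^2 .$$
Adding these bounds, we get
$$V(Y_l)-V(Y_{l-1})\le V_G(Y_l)-V_G(Y_{l-1})+8\nu\big(14\cdot2^{-l}\zeta_l+2\zeta_l^2\big).\tag{11}$$
This inequality is trivially true when $W=\emptyset$.

**Step 4: all the batches.** We have $\sum_l2^{-l}\zeta_l=O(\eta\varepsilon)$ and $\sum_{l\le L}\zeta_l^2\le\eta^2\varepsilon^2(L+1)^2=O(\eta^2\varepsilon)$. For small enough $\eta$, summing (11) over $l=0,\dots,L$ therefore gives $V(Y_L)\le V_G(Y_L)+\varepsilon\nu/2$. By (5),
$$\Psi(X)\le V(Y_L)+\kappa n_L\le V_G(X)+\varepsilon\nu/2+\varepsilon\nu_0/2\le V_G(X)+\varepsilon\nu .\qquad∎$$
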